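# Minimax Rates for Fair Performance Metric Elicitation

Claude

*Autonomous unpublished manuscript*

## Abstract

*How accurately can a fair metric be learned from an imprecise expert?* Hiranandani, Narasimhan and Koyejo elicit a group-fair metric with $m$ groups and $d$ parameters from pairwise comparisons. Their error bounds grow as the square root and the fourth root of the relative noise level $\eta$. We determine the optimal error. With $T$ queries from the region that their geometric assumption makes feasible, it is

$$\min\Big\{1,\ e^{-\Theta(T/d)}+\eta\sqrt{m+d/\log(2+T/d)}\Big\}$$

up to absolute constants. The error is measured in a norm that controls all three of their errors, and no regularity assumption is needed. We also examine their conjecture that the query complexity, which is quadratic in $m$, is tight. The conjecture holds in this norm. For their Euclidean error it fails at fixed accuracy, where $O(\log^2 m)$ queries suffice for a fixed number of classes.

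## 1 Introduction

A practitioner who deploys a classifier must decide what each mistake costs, what each disparity between groups costs, and how to balance the two. Metric elicitation [9, 10] infers such choices from an expert's comparisons of classifiers. Hiranandani, Narasimhan and Koyejo [12] extended it to group fairness. Their procedure recovers misclassification weights $a$, then fairness weights $B$, and then a trade-off $\lambda$.

Their guarantee [12, Theorem 1] leaves three issues. Errors pass from each stage to the next, so that the bound for $\lambda$ scales as the fourth root of the noise. The procedure divides by estimated quantities, so it needs a regularity assumption that excludes, for example, a zero misclassification weight. Finally, the optimality of the query complexity is only conjectured.

**Contributions.** Let $q$ be the number of rates per group, so that $d\asymp m^2q$.

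- We elicit all parameters jointly, with error linear in the noise and with no regularity assumption (Theorem 1).
- We prove a matching lower bound for every query budget, noise level, number of classes and number of groups (Theorem 2). The noise is amplified by $m\sqrt q$ with $O(d)$ queries, and by $\sqrt m$ with unlimited queries.
- For Euclidean error $\epsilon$ and small noise, we show that the query complexity is $q\min\{m^2,\epsilon^{-2}\}$ up to logarithmic factors (Theorem 3).

The table gives sufficient conditions for error $\epsilon$ when $\lambda$ is bounded away from $0$ and $1$. Constants are omitted, and $\varrho<1$ is an auxiliary radius in [12].

| Result | Parameters | Queries | Tolerated noise $\eta$ |
|---|---|---|---|
| [12] | $a,B$ | $d\log(d/\epsilon)$ | $\epsilon^2/(m^2q^2)$ |
| [12] | $a,B,\lambda$ | $d\log(d/(\epsilon\varrho))$ | $\epsilon^4\varrho^2/(m^2q^2)$ |
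| Theorem 1 | $a,B,\lambda$ | $d\log(1/\epsilon)$ | $\epsilon/(m\sqrt q)$ |
| Theorem 1 | $a,B,\lambda$ | $d\log(1/\epsilon)+e^{O(mq)}$ | $\epsilon/\sqrt m$ |
| Theorem 3 | $a,B,\lambda$ | $\epsilon^{-2}(q+\sqrt q\log m)\log(d/\epsilon)$ | $\epsilon^2/(m^2q)$ |

**Notations.** We write $[n]=\{1,\dots,n\}$ and use $\odot$ for the entrywise product. Superscripts index groups and subscripts index coordinates. The letters $c$ and $C$, and all constants hidden in asymptotic notation, are positive absolute constants.

## 2 Background

There are $k\ge2$ classes and $m\ge2$ groups. A classifier is described on group $g$ by the vector $r^g$ of its $q=k^2-k$ off-diagonal confusion rates. Its overall rate vector is $\sum_g\tau^g\odot r^g$, where the known prevalences $\tau^g\ge0$ sum to the all-ones vector. Put $M=\binom m2$ and $d=(M+1)q$. Then

$$mq\le d\le m^2q\le3d.$$

### 2.1 Fair Performance Metric

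**Definition 1** ([12]). Let $a\in\mathbb R_+^q$ and $B=(b^{uv})_{u<v}$, $b^{uv}\in\mathbb R_+^q$, satisfy $\|a\|_2=\sum_{u<v}\|b^{uv}\|_2=1$. For $\lambda\in[0,1]$, the fair metric is

$$\Psi(r^{1:m})=(1-\lambda)\Big\langle a,\sum_g\tau^g\odot r^g\Big\rangle+\lambda\sum_{u<v}\langle b^{uv},|r^u-r^v|\rangle .$$

We collect the parameters in a vector $\theta\in\mathbb R^d$ with blocks $\theta^0=(1-\lambda)a$ and $\theta^{uv}=\lambda b^{uv}$. The metric is linear in $\theta$, which defines $\Psi_\vartheta$ for every $\vartheta\in\mathbb R^d$. The *block norm* is

$$\|\vartheta\|=\|\vartheta^0\|_2+\sum_{u<v}\|\vartheta^{uv}\|_2,\qquad\text{and}\qquad\|\vartheta\|_2\le\|\vartheta\|\le\|\vartheta\|_1\le\sqrt q\,\|\vartheta\|.$$

The fair metrics form exactly the set $\Theta=\{\theta\ge0:\|\theta\|=1\}$.

In any norm, for $y\neq 0$,

$$\Big\|\frac y{\|y\|}-\frac{y'}{\|y'\|}\Big\|\le\frac{2\|y-y'\|}{\|y\|},\tag{1}$$

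where $y'/\|y'\|$ may be any unit vector if $y'=0$. Write $\|B\|_2$ for the Euclidean norm of all entries of $B$. From (1), $\lambda=1-\|\theta^0\|_2$ and $\|\hat B\|_2\le1$, we obtain for $\theta,\hat\theta\in\Theta$

$$\max\Big\{|\lambda-\hat\lambda|,\ \tfrac{1-\lambda}2\|a-\hat a\|_2,\ \tfrac\lambda2\|B-\hat B\|_2\Big\}\le\|\theta-\hat\theta\|_2\le\|\theta-\hat\theta\|.\tag{2}$$

So either norm controls the three errors studied in [12].

### 2.2 Problem Statement

**Definition 2** (Noisy oracle [12]). A query is a pair of rate tuples. The oracle reports whether the first has the larger value of $\Psi$. The answer must be correct if the values differ by more than $\epsilon_\Omega$. Otherwise it is arbitrary and may depend on the interaction so far.

Let $e_i$ be the rate vector of the classifier that always predicts class $i$, and let $o=\frac1k\sum_ie_i$. We take the geometric fact used in [12, Remark 2] as our only assumption.

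**Assumption 1.** The Euclidean ball $\mathcal S_\rho$ of known radius $\rho>0$ around $o$ is feasible for every group.

The relative noise level is $\eta=\epsilon_\Omega/\rho$. By convexity, the set $\mathcal Q=\operatorname{conv}(\mathcal S_\rho\cup\{e_1,\dots,e_k\})$ is feasible for every group. It contains every rate queried in [12]. Our algorithms use only $\mathcal S_\rho$, while our lower bounds allow all of $\mathcal Q$.

**Definition 3** (Minimax error). Consider adaptive randomized algorithms that make at most $T$ queries with rates in $\mathcal Q$. We define $\mathcal E(T)$ as the infimum of those $\epsilon$ for which some such algorithm achieves $\|\hat\theta-\theta\|\le\epsilon$ with probability at least $0.9$, for every $\theta\in\Theta$ and every noisy oracle.

## 3 Geometry of the Query Space

Let $\mathcal X=\{x\in\mathbb R_+^{m\times q}:\|x^g\|_2\le1\text{ for all }g\}$. We identify $x\in\mathcal X$ with the rate tuple $(o+\rho x^g)_g$. Define

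$$f_\vartheta(x)=\langle\vartheta,\Phi(x)\rangle,\qquad\Phi(x)=\Big(\sum_g\tau^g\odot x^g,\ (|x^u-x^v|)_{u<v}\Big).$$

The metric at $x$ equals $\rho f_\theta(x)$ plus a constant. The oracle therefore compares values of $f_\theta$ with tolerance $\eta$.

On $\mathcal X$ the function $f_\theta$ is nonnegative and positively homogeneous. Also $\|\Phi(x)\|_2\le m$, because the first block has squared norm at most $m$ and each other block has squared norm at most $2$.

We need random queries that detect any error that is large in block norm.

**Definition 4** (Probe). A *probe* is a random $x\in\mathcal X$ generated as follows.

1. Independently for each $g$, draw i.i.d. integers $N^g_1,\dots,N^g_q\ge0$ with $\Pr(N^g_j=i)=2^{-i-1}$, conditioned on $\sum_jN^g_j\le3q$. Set $w^g_j=\sqrt{(1+N^g_j)/(4q)}$.
2. Draw independent uniform signs $\sigma^g_j$, and set $x^g_j=w^g_j(1+\sigma^g_j)/2$.
3. With probability $1/2$, overwrite every $x^g$ by $x^1$.

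**Proposition 1.** *Let $x$ be a probe, $c_0=1/400$ and $p_\kappa=e^{-3\kappa}/2400$.*

*(a) For every $\Delta\in\mathbb R^d$ and $1\le\kappa\le mq$,*
$$\Pr\big(|f_\Delta(x)|\ge c_0\sqrt{\kappa/d}\,\|\Delta\|\big)\ge p_\kappa .$$

*(b) For $\theta\ge0$, we have $\mathbb Ef_\theta(x)\le\|\theta\|_1/\sqrt q$ and $\Pr\big(f_\theta(x)\ge\|\theta\|_1/(8\sqrt q)\big)\ge1/6$.*

Part (a) is the main estimate. It says that $e^{O(\kappa)}$ probes yield a signal that is stronger by a factor $\sqrt\kappa$. Each group has its own random weights, so different groups can spend their radius on different coordinates. This is what lets $\kappa$ range up to $mq$.

## 4 Metric Elicitation

Comparisons do not reveal scale. We therefore fix a reference classifier, estimate the metric in units of its cost, and normalize at the end. To *normalize* a vector is to take its positive part and divide by the block norm. If the positive part is zero, we return any point of $\Theta$.

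### 4.1 Eliciting a Unit of Cost

Given a list of points of $\mathcal X$, start with $z=0$. For each $x$ in the list, ask whether $f_\theta(x/2)>f_\theta(z)$, and replace $z$ by $x$ if the answer is yes. For the final $z$, put

$$\omega=\theta/f_\theta(z),\qquad\nu=4\eta\|\omega\|.$$

**Lemma 1.** *Let $F$ be the maximum of $f_\theta$ on the list.*

*(a) If $F>12\eta$, then $F/3\le f_\theta(z)\le F$ and $\nu<1$.*

*(b) Let $c_1=c_0/384$, $1\le\kappa\le mq$ and $\eta\le c_1\sqrt{\kappa/d}$. Suppose the list consists of $n_0=\lceil20/p_\kappa\rceil$ independent probes. Then, with probability at least $0.98$,*

$$\nu<1,\qquad\frac1{100n_0}\le\|\omega\|\le\|\omega\|_1\le24\sqrt q,\qquad\Pr_x\big(f_\omega(x)>3\big)\le\frac{p_\kappa}2,\tag{3}$$

*where $x$ is a fresh probe.*

The routine $\mathrm{Test}(x,t)$ compares $f_\omega(x)$ with a real threshold $t$. If $t<0$, it returns *high*. Otherwise it asks whether $f_\theta(x/4)>f_\theta(\min\{t,4\}z/4)$. The answer no gives *low*. The answer yes gives *high* if $t\le4$, and *void* if $t>4$. When $\nu<1$,

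$$\textit{high}\Rightarrow f_\omega(x)\ge t-\nu,\qquad\textit{low}\Rightarrow f_\omega(x)\le t+\nu,\qquad\textit{void}\Rightarrow f_\omega(x)>3.\tag{4}$$

In particular, if $f_\omega(x)\le3$, then bisection on $[0,4]$ finds $f_\omega(x)$ to within $\delta+\nu$ using $O(\log(1/\delta))$ queries, for any $0<\delta\le1/2$.

### 4.2 Eliciting All Weights Jointly

We use center-of-gravity cuts along random probes. The appropriate margin depends on the unknown $\|\omega\|$, so the subroutine maintains an upper bound $\Lambda$ on it.

> **Subroutine** $\mathrm{Locate}(v_0,D,\epsilon,\kappa')$
>
> Set $K=\{\vartheta:\|\vartheta-v_0\|_1\le2D\sqrt q\}$ and $\Lambda=24\sqrt q$. For phases $\ell=1,2,\dots$:
>
> 1. Set $\beta=\epsilon\Lambda/24$ and $\delta=\frac12c_0\beta\sqrt{\kappa'/d}$.
> 2. Repeat the following step. Let $v$ be the centroid of $K$, and draw a probe $x$.
>    - If $\mathrm{Test}(x,f_v(x)+\delta)$ is *high*, intersect $K$ with $\{\vartheta:f_\vartheta(x)\ge f_v(x)\}$.
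>    - Otherwise, if $\mathrm{Test}(x,f_v(x)-\delta)$ is *low*, intersect $K$ with $\{\vartheta:f_\vartheta(x)\le f_v(x)\}$.
>
>    Stop once the numbers $S$ of steps and $J$ of cuts in this phase satisfy $S\ge6(J+\ell+6)/p_{\kappa'}$.
> 3. Among the $S$ centroids of this phase, counted with repetition, choose $\bar v$ within block distance $2\beta$ of more than half of them.
> 4. If $\|\bar v\|\ge\Lambda/4$, return $\bar v$. Otherwise halve $\Lambda$ and keep $K$.

**Lemma 2.** *Assume (3). Let $1\le\kappa'\le\kappa$, $0<\epsilon\le1/2$, $\eta\le c_1\epsilon\sqrt{\kappa'/d}$, $D>0$ and $\|\omega-v_0\|_1\le D\sqrt q$. With probability at least $63/64$, Locate returns $\bar v$ with $\|\bar v-\omega\|\le\epsilon\|\omega\|$, and its number of queries is*

$$O\Big(e^{3\kappa'}\Big[d\log\Big(2+\frac D{\epsilon\|\omega\|}\Big)+\kappa^2\Big]\Big).$$

> **Algorithm 1** (input $\epsilon,\kappa$)
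>
> 1. Find $z$ as in Lemma 1(b). Put $\epsilon_2=\epsilon/2$ and $\epsilon_1=\epsilon_2\sqrt\kappa$.
> 2. If $\epsilon_1>1/2$, set $v_0=0$ and $D=24$. Otherwise set $v_0=\mathrm{Locate}(0,24,\epsilon_1,1)$ and $D=2\epsilon_1\|v_0\|$.
> 3. Return the normalization of $\mathrm{Locate}(v_0,D,\epsilon_2,\kappa)$.

### 4.3 Eliciting by Sampling Pairs of Groups

For Euclidean error it is enough to read a few blocks, sampled roughly in proportion to their norms. We first show how to measure sums of weights.

For $A\subseteq[m]$ and $I\subseteq[q]$, let $G(A,I)=8\sqrt q\,f_\omega\big(\mathbf 1_{A\times I}/(8\sqrt q)\big)$. Under (3), this value of $f_\omega$ is at most $\|\omega\|_1/(8\sqrt q)\le3$, so bisection measures it. We have $\omega^0_j=G([m],\{j\})$. For disjoint $A,A'$ the misclassification terms cancel in the following identity, where $\omega^{vu}=\omega^{uv}$:

$$\sum_{u\in A,\,v\in A',\,j\in I}\omega^{uv}_j=\tfrac12\big[G(A,I)+G(A',I)-G(A\cup A',I)\big].\tag{5}$$

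Let $\xi\in\{\pm1\}^q$ have uniform, 4-wise independent entries, and put $\psi(y)=\mathbb E|\langle\xi,y\rangle|$. Since $\mathbb E\langle\xi,y\rangle^2=\|y\|_2^2$ and $\mathbb E\langle\xi,y\rangle^4\le3\|y\|_2^4$, Hölder's inequality shows that the norm $\psi$ satisfies

$$\|y\|_2/\sqrt3\le\psi(y)\le\|y\|_2.\tag{6}$$

Put $W=24\sqrt q$. A *trial* proceeds as follows.

1. Independently draw $\xi$, a uniform subset $A\subseteq[m]$ and a uniform $U\in[0,W]$.
2. List the pairs of $A\times A^c$ lexicographically. Let $s_i$ be the sum of $\|\omega^{uv}\|_1$ over the first $i$ pairs.
3. Find by binary search the index $i$ with $s_{i-1}\le U<s_i$, if there is one.
4. *Accept* the $i$th pair $uv$ if $U-s_{i-1}<|\langle\xi,\omega^{uv}\rangle|$.

Each $s_i$ is a sum of two quantities of the form (5), and $\langle\xi,\omega^{uv}\rangle$ is a difference of two. A trial therefore takes $O(\log m)$ measurements. With exact measurements, it accepts a given unordered pair $uv$ with probability

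$$\psi(\omega^{uv})/(2W).\tag{7}$$

Indeed, $A$ separates the pair with probability $1/2$, and $|\langle\xi,\omega^{uv}\rangle|\le\|\omega^{uv}\|_1$.

> **Algorithm 2** (input $\epsilon$)
>
> Every bisection is run to width $\bar\eta=c\epsilon^2/d$. Negative measured coordinates are replaced by zero.
>
> 1. Find $z$ as in Lemma 1(b) with $\kappa=1$. Measure the block $\omega^0$, obtaining $\tilde\omega^0$.
> 2. Run $n_1=\lceil CW\rceil$ trials. Set $\Lambda=\|\tilde\omega^0\|_2+2W\cdot(\text{fraction of trials that accept})$.
> 3. Run $n=\lceil CW/(\epsilon^2\Lambda)\rceil$ new trials. If a trial accepts $uv$, measure that block and record the vector equal to $2W\tilde\omega^{uv}/\psi(\tilde\omega^{uv})$ on block $uv$ and zero elsewhere. Otherwise record zero.
> 4. Average the $n$ records, put $\tilde\omega^0$ in block $0$, and normalize.

If a measured block in line 3 is zero, it is replaced by any nonzero nonnegative vector. Both algorithms halt with an arbitrary output if they exceed their stated budget or meet an undefined instruction.

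## 5 Guarantees

Assumption 1 is in force throughout.

**Theorem 1** (Upper bounds). *Let $0<\epsilon\le1/2$ and $1\le\kappa\le mq$.*

*(a) If $\eta\le c\epsilon\sqrt{\kappa/d}$, then Algorithm 1 makes $O(d\log(1/\epsilon)+de^{4\kappa})$ queries and returns $\hat\theta\in\Theta$ with $\|\hat\theta-\theta\|\le\epsilon$, with probability at least $0.9$.*

*(b) There is a deterministic algorithm that is not given $\eta$, makes $O(de^{4\kappa}\log(d/\epsilon))$ queries, and always returns $\hat\theta\in\Theta$ with $\|\hat\theta-\theta\|\le\epsilon+C\eta\sqrt{d/\kappa}$.*

Take $\kappa=1$ and $\lambda$ bounded away from $0$ and $1$. By (2), the noise terms for $B$ and $\lambda$ are both $O(m\sqrt q\,\eta)$. In [12] they are of order $mq\sqrt\eta$ and at least $\sqrt{mq/\varrho}\,\eta^{1/4}$, respectively.

The proof also applies when $m=1$. Giving all groups the same rate thus elicits $a$ alone with $O(q\log(1/\epsilon))$ queries and noise term $O(\sqrt q\,\eta)$, in place of $O(\sqrt{q\eta})$. This linear special case is essentially known [21].

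**Theorem 2** (Minimax error). *For all $k,m\ge2$, $T\ge1$ and $\eta\ge0$, with $\Gamma=\sqrt{m+d/\log(2+T/d)}$,*

$$c\min\{1,\ e^{-CT/d}+\eta\Gamma\}\ \le\ \mathcal E(T)\ \le\ C\min\{1,\ e^{-cT/d}+\eta\Gamma\}.$$

*Suppose that $m\ge3$ and that the loss in Definition 3 is replaced by $|\lambda-\hat\lambda|$ or by $\|B-\hat B\|_2$. Then the minimax error is at least*

$$c\min\Big\{1,\ \eta\sqrt{m+d/\log(2T)}\Big\},$$

*even when $\lambda\in[1/2,3/5]$ is promised.*

So with polynomially many queries, the noise term $m\sqrt q\,\eta$ is optimal up to a factor $\sqrt{\log d}$ in the error measures of [12] as well.

**Theorem 3** (Euclidean error). *Let $0<\epsilon\le1/56$.*

*(a) If $\eta\le c\epsilon^2/d$, then Algorithm 2 makes*

$$O\big(\epsilon^{-2}(q+\sqrt q\log m)\log(d/\epsilon)\big)$$

*queries and returns $\hat\theta\in\Theta$ with $\|\hat\theta-\theta\|_2\le\epsilon$, with probability at least $0.9$.*

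*(b) Even with $\eta=0$, $\lambda=1/2$ and unrestricted query rates, achieving $\|\hat B-B\|_2\le\epsilon$ with probability $0.9$ requires*

$$\Omega\Big(q\min\{m^2,\epsilon^{-2}\}\log\big(2+\tfrac1{m\epsilon}\big)\Big)$$

*queries.*

The noise condition in (a) is weaker than the condition $\eta\lesssim\epsilon^2/(mq)^2$ that the bound of [12] needs for accuracy $\epsilon$. By (b), order $d\log(1/\epsilon)$ queries are necessary once $\epsilon\le m^{-2}$, as conjectured in [12]. By (a), the conjectured dependence on $m$ fails when $\epsilon$ and $k$ are fixed.

## 6 Related Work

The model and the closest guarantee are from [12], which builds on [9, 10]. Hiranandani et al. [11] later elicited quadratic metrics and proved an information-theoretic query lower bound for them. Their class does not contain the absolute discrepancies of Definition 1.

For one linear function, or the gradient direction of a smooth one, Tao et al. [21] prove that $\Theta(q\log(1/\epsilon))$ comparisons are necessary and sufficient. Scheinberg and Xiong [19] give a similar lower bound and a nearly matching deterministic algorithm. Our counting argument is of the same kind. Filmus, Moran and Nesterova [4] study real-valued linear queries with bounded adversarial noise, and show that approaching the limiting error takes exponentially many queries. These works can query every direction of the parameter space. Here only $mq$ rates can be chosen, while there are about $m^2q$ parameters.

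On indicator vectors the fairness term is a weighted cut function. Identity (5) and edge sampling by binary search are standard for cut queries [18]. Cohen-Addad et al. [2] recover unweighted graphs from exact comparisons of cuts.

Several proof ideas come from elsewhere. Lemma 3 is a form of the Rademacher tail bound of Montgomery-Smith [14], combined with decoupling as in Dinur et al. [3] and O'Donnell and Zhao [15]. Its sum of row norms goes back to Littlewood [13]. Center-of-gravity cuts are classical and rest on Grünbaum's theorem [6]. Algorithm 2 uses Maurey's empirical method [16] and the sign sketch of Alon, Matias and Szegedy [1]. The adversary in Appendix C.2 adapts the lazy updates of Hardt and Rothblum [7]. Lemma 4 adapts the dyadic argument for ranking random tournaments [5]. To our knowledge, Proposition 1(a) and Theorems 1–3 are new for fair metrics.

## 7 Discussion Points and Future Work

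- **Finite samples.** If estimation of the rates changes each queried value of $\Psi$ by at most $\gamma$, the upper bounds apply with $\epsilon_\Omega+2\gamma$ in place of $\epsilon_\Omega$.
- **Scope of the lower bounds.** They concern the full class $\Theta$, and the noise bounds concern queries in $\mathcal Q$. A particular population may have a larger feasible region, in which better accuracy is possible.
- **Computation.** The theorems count queries. We have not optimized constants or run experiments. Given its list of probes, the algorithm of Theorem 1(b) needs only bisections and one linear program. Algorithm 1 can use approximate centroids, provided that each cut retains at most $3/4$ of the volume.
- **Euclidean error at intermediate noise.** For $\epsilon\gg1/m$ and $\epsilon^2/d\ll\eta\ll\epsilon/\sqrt d$, we do not determine the Euclidean query complexity.

## 8 Conclusion

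We determined the minimax error of fair metric elicitation in the norm that defines the metric's scale. The error is linear in the noise, and further queries reduce its coefficient from $m\sqrt q$ to $\sqrt m$. When the noise is small and a fixed Euclidean accuracy suffices, most pairs of groups need never be examined individually.

## References

1. N. Alon, Y. Matias, M. Szegedy. The space complexity of approximating the frequency moments. *JCSS*, 1999.
2. V. Cohen-Addad et al. Combinatorial optimization using comparison oracles. arXiv:2511.15142.
3. I. Dinur, E. Friedgut, G. Kindler, R. O'Donnell. On the Fourier tails of bounded functions over the discrete cube. *Israel J. Math.*, 2007.
4. Y. Filmus, S. Moran, E. Nesterova. Optimal reconstruction from linear queries. arXiv:2605.19625.
5. W. Fernandez de la Vega. On the maximum cardinality of a consistent set of arcs in a random tournament. *J. Combin. Theory B*, 1983.
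6. B. Grünbaum. Partitions of mass-distributions and of convex bodies by hyperplanes. *Pacific J. Math.*, 1960.
7. M. Hardt, G. Rothblum. A multiplicative weights mechanism for privacy-preserving data analysis. *FOCS*, 2010.
8. D. Haussler, E. Welzl. ε-nets and simplex range queries. *Discrete Comput. Geom.*, 1987.
9. G. Hiranandani, S. Boodaghians, R. Mehta, O. Koyejo. Performance metric elicitation from pairwise classifier comparisons. *AISTATS*, 2019.
10. G. Hiranandani, S. Boodaghians, R. Mehta, O. Koyejo. Multiclass performance metric elicitation. *NeurIPS*, 2019.
11. G. Hiranandani, J. Mathur, H. Narasimhan, O. Koyejo. Quadratic metric elicitation for fairness and beyond. *UAI*, 2022.
12. G. Hiranandani, H. Narasimhan, O. Koyejo. Fair performance metric elicitation. *NeurIPS*, 2020. arXiv:2006.12732.
13. J. E. Littlewood. On bounded bilinear forms in an infinite number of variables. *Quart. J. Math.*, 1930.
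14. S. Montgomery-Smith. The distribution of Rademacher sums. *Proc. AMS*, 1990.
15. R. O'Donnell, Y. Zhao. Polynomial bounds for decoupling, with applications. *CCC*, 2016.
16. G. Pisier. Remarques sur un résultat non publié de B. Maurey. *Séminaire d'Analyse Fonctionnelle*, 1980–81.
17. R. Paley, A. Zygmund. On some series of functions (3). *Proc. Cambridge Philos. Soc.*, 1932.
18. A. Rubinstein, T. Schramm, S. M. Weinberg. Computing exact minimum cuts without knowing the graph. *ITCS*, 2018.
19. K. Scheinberg, Z. Xiong. Function-free optimization via comparison oracles. arXiv:2604.26867.
20. Z. Šidák. Rectangular confidence regions for the means of multivariate normal distributions. *JASA*, 1967.
21. X. Tao, C. Zhang, H. Wang, Y. Zhang, T. Li. Gradient testing and estimation by comparisons. arXiv:2405.11454.

# Appendices

We use the following published facts.

- **Paley–Zygmund [17].** If $Z\ge0$ and $0<t<1$, then $\Pr(Z\ge t\,\mathbb EZ)\ge(1-t)^2(\mathbb EZ)^2/\mathbb EZ^2$.
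- **Grünbaum [6].** A hyperplane through the centroid of a convex body leaves at most a fraction $1-1/e<3/4$ of the volume on each side.
- **Šidák [20].** The centered Gaussian measure of a finite intersection of origin-symmetric slabs is at least the product of their measures.
- **Haussler–Welzl [8].** Consider a probability measure, a family of VC dimension $O(d)$, and $p\le1/2$. With probability at least $0.99$, an i.i.d. sample of size $O((d/p)\log(1/p))$ meets every member of measure at least $p$.

## A Proofs and Details of Section 3

**Lemma 3.** *Let $\sigma$ be uniform on $\{\pm1\}^n$, and let $s\in[0,1]^n$.*

*(i) For $y\in\mathbb R^n$,*
$$\Pr\Big(|\langle\sigma,y\rangle|\ge\tfrac12\sum_is_i|y_i|\Big)\ge\frac{e^{-\|s\|_2^2}}{25}.$$

*(ii) Let $H(\sigma)$ be an affine function plus $\sum_{i<i'}A_{ii'}\sigma_i\sigma_{i'}$, where $A$ is symmetric with zero diagonal and rows $A_i$. Then*
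$$\Pr\Big(|H|\ge\tfrac1{28}\sum_is_i\|A_i\|_2\Big)\ge\frac{e^{-\|s\|_2^2}}{1200}.$$

*Proof.* (i) By symmetry, assume $y\ge0$. Put $X=\langle\sigma,y\rangle$ and $Z=\langle s,y\rangle$. If $\|y\|_2\ge Z$, then Paley–Zygmund applied to $X^2$ gives $\Pr(|X|\ge Z/2)\ge3/16$.

Otherwise, consider the product measure with density $\prod_i(1+s_i\sigma_i)$. Under it, $X$ has mean $Z$ and variance at most $Z^2$. By Cantelli's inequality, the event $X\ge Z/2$ has measure at least $1/5$. Cauchy–Schwarz then gives $1/25\le\Pr(X\ge Z/2)\prod_i(1+s_i^2)$, which proves (i).

(ii) Let $[n]=L\cup R$ be a uniformly random partition, and let $A_{i,R}$ be the restriction of $A_i$ to $R$. For a nonzero row, $\mathbb E\|A_{i,R}\|_2\ge\mathbb E\|A_{i,R}\|_2^2/\|A_i\|_2=\|A_i\|_2/2$. The norm $\|A_{i,R}\|_2$ is independent of whether $i\in L$. We can therefore fix a partition with

$$S:=\sum_{i\in L}s_i\|A_{i,R}\|_2\ge\tfrac14\sum_is_i\|A_i\|_2 .$$

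For $i\in L$ put $y_i=\langle A_{i,R},\sigma_R\rangle$, and let $Z=\sum_{i\in L}s_i|y_i|$. By (6), $\mathbb EZ\ge S/\sqrt3$. By Minkowski's inequality, $\mathbb EZ^2\le S^2$. Hence $Z\ge S/(2\sqrt3)$ with probability at least $1/12$.

Apply (i) conditionally on $\sigma_R$. The sum $Q=\sum_{i\in L}\sigma_iy_i$ satisfies $|Q|\ge S/(4\sqrt3)$ with probability at least $e^{-\|s\|_2^2}/300$. Finally,

$$Q=\tfrac14\sum_{\alpha,\alpha'\in\{\pm1\}}\alpha\alpha'H(\alpha\sigma_L,\alpha'\sigma_R).$$

Thus $\Pr(|Q|\ge t)\le4\Pr(|H|\ge t)$ for all $t$. Since $16\sqrt3<28$, the claim follows. ∎

*Proof of Proposition 1.* We first bound the probability of large weights. Let $t\in\mathbb R_+^{m\times q}$ satisfy $\|t^g\|_2^2\le q$ for every $g$. We claim that

$$\Pr\Big(w^g_j\ge\frac{\max\{1,t^g_j\}}{2\sqrt q}\text{ for all }g,j\Big)\ge4^{-\|t\|_2^2}.\tag{8}$$

Fix $g$, and let $h=\sum_j\lfloor(t^g_j)^2\rfloor\le q$. It suffices that $N^g_j\ge\lfloor(t^g_j)^2\rfloor$ for all $j$. This is certain if $h=0$. If $h\ge1$, work with the unconditioned geometric variables, which have mean $1$. By memorylessness and Markov's inequality, these inequalities hold together with $\sum_jN^g_j\le3q$ with probability

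$$2^{-h}\Pr\Big(\sum_jN^g_j\le3q-h\Big)\ge2^{-h-1}\ge4^{-h}.$$

Conditioning only increases this probability. Multiplying over the groups proves (8).

*Part (a), first case: $\sum_{u<v}\|\Delta^{uv}\|_2\ge\|\Delta\|/2$.* Put $\Delta^{vu}=\Delta^{uv}$. Let $y^{uv}=\Delta^{uv}/\|\Delta^{uv}\|_2$, with $y^{uv}=0$ for a zero block. Define

$$t^u_j=\frac{\sqrt\kappa}m\Big(\sum_{v\ne u}(y^{uv}_j)^2\Big)^{1/2},\qquad s^u_j=\min\{1,t^u_j\}.$$

Then $\|t^u\|_2^2\le\kappa/m\le q$ and $\|s\|_2^2\le\|t\|_2^2\le\kappa$. Condition on weights satisfying the event in (8), and on the probe not being overwritten. We have

$$|x^u_j-x^v_j|=x^u_j+x^v_j-\tfrac12\min\{w^u_j,w^v_j\}(1+\sigma^u_j)(1+\sigma^v_j).$$

So $f_\Delta(x)$ has the form in Lemma 3(ii), with $A_{(u,j),(v,j)}=-\frac12\Delta^{uv}_j\min\{w^u_j,w^v_j\}$.

Let $V(u,j)=\{v\ne u:t^v_j\ge t^u_j\}$. For $v\in V(u,j)$,

$$s^u_j\min\{w^u_j,w^v_j\}\ge\frac{\min\{1,t^u_j\}\max\{1,t^u_j\}}{2\sqrt q}=\frac{t^u_j}{2\sqrt q}.$$

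Therefore

$$\begin{aligned}
\sum_{u,j}s^u_j\|A_{(u,j)}\|_2
&\ge\frac1{4\sqrt q}\sum_{u,j}t^u_j\Big(\sum_{v\in V(u,j)}(\Delta^{uv}_j)^2\Big)^{1/2}\\
&\ge\frac{\sqrt\kappa}{4m\sqrt q}\sum_{u,j}\sum_{v\in V(u,j)}y^{uv}_j\Delta^{uv}_j\\
&\ge\frac{\sqrt\kappa}{4m\sqrt q}\sum_{u<v}\|\Delta^{uv}\|_2\ \ge\ \frac{\sqrt{\kappa/d}}{8\sqrt3}\|\Delta\|.
\end{aligned}$$

The second inequality is Cauchy–Schwarz. The third holds because the terms are nonnegative, and $v\in V(u,j)$ or $u\in V(v,j)$ for every pair and every $j$.

Since $28\cdot8\sqrt3<400$, Lemma 3(ii) gives the required event with total probability at least $\frac12\cdot4^{-\kappa}e^{-\kappa}/1200\ge p_\kappa$.

*Part (a), second case: $\|\Delta^0\|_2>\|\Delta\|/2$.* Take $t^1_j=\sqrt{\kappa/m}\,|\Delta^0_j|/\|\Delta^0\|_2$, take $t^g=0$ for $g>1$, and let $s_j=\min\{1,t^1_j\}$. Condition on weights as in (8), and on the probe being overwritten. Then $f_\Delta(x)$ is a constant plus $\langle\sigma^1,y\rangle$, where $y_j=\Delta^0_jw^1_j/2$. Moreover,

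$$\sum_js_j|y_j|\ge\tfrac14\sqrt{\kappa/(mq)}\,\|\Delta^0\|_2\ge\tfrac18\sqrt{\kappa/d}\,\|\Delta\|.$$

By symmetry of $\sigma^1$, adding a constant costs at most a factor $2$ in the probability in Lemma 3(i). The required event has probability at least $\frac12\cdot4^{-\kappa}e^{-\kappa}/50\ge p_\kappa$.

*Part (b).* Since $\|w^g\|_2\le1$, symmetry among the coordinates gives $\mathbb Ex^g_j\le1/(2\sqrt q)$. Every coordinate of $\Phi(x)$ therefore has mean at most $1/\sqrt q$, which proves the first claim.

If the probe is not overwritten, then $f_\theta(x)\ge Z/(2\sqrt q)$, where

$$Z=\sum_{j,g}\theta^0_j\tau^g_j\mathbf 1[\sigma^g_j=1]+\sum_j\sum_{u<v}\theta^{uv}_j\mathbf 1[\sigma^u_j\ne\sigma^v_j].$$

We have $0\le Z\le\|\theta\|_1$ and $\mathbb EZ=\|\theta\|_1/2$. Hence $\Pr(Z\ge\|\theta\|_1/4)\ge1/3$, which proves the second claim. ∎

## B Derivations of Section 4

*Proof of Lemma 1.* (a) Track $P=\max\{f_\theta(z),2\eta\}$. The answer yes implies $f_\theta(x)\ge2f_\theta(z)-2\eta$, so $P$ never decreases. The answer no implies $f_\theta(x)\le2f_\theta(z)+2\eta\le3P$.

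At the end, $P\ge F/3>4\eta$, and so $P=f_\theta(z)$. The final $z$ belongs to the list, so $f_\theta(z)\le F$. Since $\|\omega\|=1/f_\theta(z)$, we get $\nu<1$.

(b) Consider four events.

- $F\ge c_0\sqrt{\kappa/d}>12\eta$. By Proposition 1(a), this fails with probability at most $e^{-20}$.
- $F\ge\|\theta\|_1/(8\sqrt q)$. By Proposition 1(b), this fails with probability at most $(5/6)^{n_0}$.
- $F\le100n_0$. Since $\mathbb EF\le n_0$, this fails with probability at most $0.01$.
- $F\ge t^*$, where $t^*$ is the least $t$ with $\Pr_x(f_\theta(x)>t)\le p_\kappa/2$. Since $\Pr_x(f_\theta(x)\ge t^*)\ge p_\kappa/2$, this fails with probability at most $e^{-10}$.

Together with (a), these events imply (3). ∎

*Proof of Lemma 2.* Write $p=p_{\kappa'}\ge p_\kappa$. Initially $\Lambda\ge\|\omega\|$. Consider any phase that starts with this inequality. The noise condition gives $\nu\le\delta/2$. By (4), every cut in the phase retains $\omega$ with slack at least $\delta/2$.

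*Accuracy.* Call a step *bad* if $\|v-\omega\|>\beta$, and *good* otherwise. In a bad step, Proposition 1(a) and (3) show that

$$|f_\omega(x)-f_v(x)|\ge2\delta\quad\text{and}\quad f_\omega(x)\le3$$

with conditional probability at least $p/2$. By (4), this forces a cut, whatever admissible answers the oracle gives.

Let $b$ count the bad steps so far in the phase. The process $e^{pb/4}2^{-J}$ is a nonnegative supermartingale, because $e^{p/4}(1-p/4)\le1$. By the maximal inequality, it stays below $2^{\ell+6}$ except with probability $2^{-\ell-6}$. These failure probabilities sum to $1/64$. Assume that no failure occurs.

Then $b<3(J+\ell+6)/p$ throughout the phase. When the phase ends, more than half of its steps are good. Any good centroid is then a valid choice of $\bar v$, and any valid choice is within $2\beta$ of a good centroid. Hence

$$\|\bar v-\omega\|\le3\beta=\epsilon\Lambda/8.$$

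If $\|\bar v\|<\Lambda/4$, then $\|\omega\|\le\Lambda/2$, so the next phase again starts with $\Lambda\ge\|\omega\|$. Otherwise $\|\omega\|\ge\Lambda/8$, and the returned vector has error at most $\epsilon\|\omega\|$. By (3), there are $O(\kappa+\log q)$ phases.

*Number of cuts.* Suppose that $J^*$ cuts have been made over all phases so far, at probes $x_1,\dots,x_{J^*}$. Each has slack at least $\mu=c_0\epsilon\|\omega\|/(96\sqrt d)$. Put $h=\min\{D\sqrt q/d,\ \mu/m\}$. Then $K$ contains $\omega+V$, where

$$V=\{\Delta:\ \|\Delta\|_\infty\le h,\ |f_\Delta(x_i)|\le\mu\text{ for all }i\le J^*\}.$$

Since $\|\Phi(x_i)\|_2\le m$, the set $V$ is an intersection of $d+J^*$ symmetric slabs of half-width at least $h$. Each has measure above $0.99$ under $N(0,(h/3)^2I)$, whose density is at most $(3/h)^d$. The inequalities of Šidák and Grünbaum give

$$0.99^{\,d+J^*}(h/3)^d\le\operatorname{vol}K\le(3/4)^{J^*}\frac{(4D\sqrt q)^d}{d!}\le(3/4)^{J^*}\Big(\frac{4eD\sqrt q}d\Big)^d.$$

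From $m^2q\le3d$ we get $\mu/m\ge c\epsilon\|\omega\|\sqrt q/d$. It follows that

$$J^*=O\Big(d\log\Big(2+\frac D{\epsilon\|\omega\|}\Big)\Big).$$

In particular, every phase ends. The total number of steps is $O\big((J^*+(\kappa+\log q)^2)/p\big)$. Each step uses at most two queries, and $\log^2q=O(d)$. ∎

## C Proofs of Section 5

### C.1 Upper Bounds

*Proof of Theorem 1(a).* Take $c=c_1/2$. We apply Lemma 1(b) once and Lemma 2 at most twice. The total failure probability is at most $0.02+2/64<0.1$.

Suppose $\epsilon_1>1/2$. Then $1/\epsilon_2<2\sqrt\kappa$, and (3) gives $\log(2+24/(\epsilon_2\|\omega\|))=O(\kappa)$. The single call to Locate costs $O(de^{4\kappa})$.

Suppose $\epsilon_1\le1/2$. The first call satisfies $\eta\le c_1\epsilon_1/\sqrt d$ and costs $O(d\log(1/\epsilon)+d\kappa+\kappa^2)$. Its output satisfies $\|\omega\|/2\le\|v_0\|\le3\|\omega\|/2$. Therefore

$$\|\omega-v_0\|_1\le\sqrt q\,\epsilon_1\|\omega\|\le D\sqrt q,\qquad\frac D{\epsilon_2\|\omega\|}\le3\sqrt\kappa .$$

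The second call thus meets the hypotheses of Lemma 2 and costs $O(de^{4\kappa})$.

In both cases $\|\bar v-\omega\|\le\epsilon\|\omega\|/2$. Taking the positive part does not increase this distance, and (1) completes the proof. ∎

*Proof of Theorem 1(b).* The sets $\{x:|f_\Delta(x)|\ge t\}$ are preimages under $\Phi$ of unions of two halfspaces, so they have VC dimension $O(d)$. By Proposition 1(a) and [8], there is a list of $O(de^{4\kappa})$ points $x_i\in\mathcal X$ with

$$\max_i|f_\Delta(x_i)|\ge c_0\sqrt{\kappa/d}\,\|\Delta\|\qquad\text{for all }\Delta\in\mathbb R^d.\tag{9}$$

Fix such a list. It does not depend on $\theta$ or $\eta$. Run the scan of Section 4.1 on it. Bisect for each $f_\omega(x_i)$ to width $\delta=c_0\epsilon/(4m\sqrt d)$, obtaining $y_i$. Choose $v$ to minimize $\max_i|f_v(x_i)-y_i|$, and normalize.

If $F\le12\eta$, then (9) with $\Delta=\theta$ gives $\eta\sqrt{d/\kappa}\ge c_0/12$. The claim follows from $\|\hat\theta-\theta\|\le2$.

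Otherwise, Lemma 1(a) gives $f_\omega(x_i)\le3$ for all $i$. Hence $|y_i-f_\omega(x_i)|\le\delta+\nu$, and $\max_i|f_{v-\omega}(x_i)|\le2(\delta+\nu)$. Also $1/\|\omega\|=f_\theta(z)\le m$. By (9) and (1),

$$\|\hat\theta-\theta\|\le\frac4{c_0}(m\delta+4\eta)\sqrt{d/\kappa}\le\epsilon+\frac{16}{c_0}\eta\sqrt{d/\kappa}.\qquad∎$$

*Proof of the upper bound in Theorem 2.* Write the budget in Theorem 1(a) as $C_1d(\ln(1/\epsilon)+e^{4\kappa})$, and put $t=T/(2C_1d)$. If $t<e^4$, use $\mathcal E(T)\le2$. Otherwise choose

$$\kappa=\min\{mq,\tfrac14\ln t\},\qquad\epsilon=\max\{e^{-t},\ (2/c_1)\eta\sqrt{d/\kappa}\}.$$

If $\epsilon>1/2$, again use $\mathcal E(T)\le2$. If not, Algorithm 1 achieves error $\epsilon$ within $T$ queries. Finally, $d/(mq)\le m$ gives $d/\kappa=O(\Gamma^2)$. ∎

*Proof of Theorem 3(a).* We choose the constant $C$ in Algorithm 2 large, and then $c$ small. Condition on (3) with $\kappa=1$. Then $\|\omega\|\le W$, and $\|\omega\|$ is bounded below by an absolute constant. Each coordinate, prefix sum or signed sum is measured with $O(\log(d/\epsilon))$ queries, to within

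$$\zeta=O(\sqrt q\,\bar\eta\,\|\omega\|).$$

Couple each trial with an *ideal* trial that uses the same $\xi,A,U$ and exact measurements. Their outcomes agree unless $U$ is within $2\zeta$ of a prefix sum or an acceptance threshold. There are at most $2M+1$ such points, and they are independent of $U$. So the outcomes differ with probability $O(M\zeta/W)$.

*Line 2.* With ideal trials and the exact $\omega^0$, equations (6) and (7) show that $\Lambda$ has mean in $[\|\omega\|/\sqrt3,\|\omega\|]$ and variance at most $2W\|\omega\|/n_1$. With probability $0.99$ it is within $\|\omega\|/20$ of its mean. Measuring $\omega^0$ changes it by at most $\sqrt q\zeta\le\|\omega\|/50$. If the outcomes agree, then $\|\omega\|/2\le\Lambda\le2\|\omega\|$, and so

$$\frac{CW}{2\epsilon^2\|\omega\|}\le n=O\Big(\frac W{\epsilon^2\|\omega\|}\Big).$$

Condition on such an $n$. The trials of line 3 use fresh randomness. The disagreement probabilities in lines 2 and 3 sum to

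$$O\big(M\zeta(n_1+n)/W\big)=O\big(M\sqrt q\,\bar\eta(\|\omega\|+\epsilon^{-2})\big)=O(d\bar\eta/\epsilon^2)\le0.01.$$

*Sampling error.* Let $Y$ be an ideal record. By (7), $\mathbb EY$ is $\omega$ with block $0$ set to zero. By (6) and (7),

$$\mathbb E\|Y\|=\sum_{u<v}\|\omega^{uv}\|_2,\qquad\mathbb E\|Y\|^2=\mathbb E\|Y\|_2^2\le2\sqrt3\,W\|\omega\|.$$

Let $v^*$ be the average of the ideal records, with $\omega^0$ in block $0$. Nonzero ideal records in the same block are equal, so $\|v^*\|$ is $\|\omega^0\|_2$ plus the average of the norms of the records. Thus both $\mathbb E\|v^*-\omega\|_2^2$ and $\mathbb E(\|v^*\|-\|\omega\|)^2$ are at most $4W\|\omega\|/n$. With probability $0.99$,

$$\|v^*-\omega\|_2\le\epsilon\|\omega\|/4\qquad\text{and}\qquad\big|\|v^*\|-\|\omega\|\big|\le\epsilon\|\omega\|/4.$$

*Measurement error.* Suppose a trial and its ideal version both accept $uv$. By (6), and by (1) for the norm $\psi$, their records differ in block norm by at most $4\sqrt3\,W\sqrt q\,\zeta/\psi(\omega^{uv})$. This bound depends only on the ideal trial. By (7), its expectation is at most $2\sqrt3\,M\sqrt q\,\zeta$.

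Let $v$ be the vector formed in line 4 before normalization. By Markov's inequality, outside a further event of probability $0.01$,

$$\|v-v^*\|=O(M\sqrt q\,\zeta)=O(d\bar\eta\|\omega\|)\le\epsilon\|\omega\|/4.$$

Since $v\ge0$ and $\|v\|_2\le\|v\|$, we conclude that

$$\|\hat\theta-\theta\|_2\le\frac{\|v-\omega\|_2+\big|\|v\|-\|\omega\|\big|}{\|\omega\|}\le\epsilon .$$

*Queries.* There are $O(\sqrt q/\epsilon^2)$ trials, each with $O(\log m)$ measurements. The expected number of ideal acceptances in line 3 is at most $n\|\omega\|/(2W)=O(\epsilon^{-2})$. So with probability $0.99$ there are $O(\epsilon^{-2})$ acceptances, each needing $q$ measurements. All the failure probabilities sum to at most $0.07$. ∎

### C.2 Lower Bounds

The region $\mathcal Q$ can be much longer than $\rho$ in the directions of the trivial classifiers. We first construct perturbations that cancel along these directions.

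**Paired coordinates.** Every point of $\mathcal Q$ has the form $\sum_i\pi_ie_i+\rho x$, where $\pi$ is a probability vector and $\|x\|_2\le1$. In $\sum_i\pi_ie_i$, every coordinate with predicted class $i$ equals $\pi_i$.

For $k\ge3$, form $P=k\lfloor(k-1)/2\rfloor$ disjoint pairs $(j,j')$ of coordinates with the same predicted class, and put $\tilde r^g_j=r^g_{j'}$. For $k=2$, pair the two coordinates, so that $P=1$, and put $\tilde r^g_j=1-r^g_{j'}$. Below, $j$ ranges over the first members of the pairs. In both cases $P\ge q/3$, and

$$\sum_j(r^g_j-\tilde r^g_j)^2\le2\rho^2\quad\text{for every }g.\tag{10}$$

Let $E$ be a set of $M'$ pairs of groups. Put $n=M'P$ and $\gamma=1/(M'\sqrt{2P})$. We define two vectors in $\mathbb R^d$, supported on the paired coordinates of the blocks in $E$.

- $U$ has entries $(\gamma,\gamma)$ at $(j,j')$ in each block.
- For $\xi\in\mathbb R^n$, $V_\xi$ has entries $(\gamma\xi^{uv}_j,-\gamma\xi^{uv}_j)$ at $(j,j')$ in block $uv$.

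They are orthogonal within each block. For $\xi\in\{\pm1\}^n$, this gives $\|\alpha U+\alpha'V_\xi\|=\sqrt{\alpha^2+\alpha'^2}$. Also,

$$\Psi_{V_\xi}(r^{1:m})=\gamma\sum_{uv\in E}\sum_j\xi^{uv}_j\big(|r^u_j-r^v_j|-|\tilde r^u_j-\tilde r^v_j|\big).\tag{11}$$

By (10), for each $uv$ the squares of the bracketed terms sum to at most $8\rho^2$. Call the difference between the two metric values in a query its *gap*. The gap of $V_\xi$ is then $\langle h,\xi\rangle$, where $h$ depends only on the query and

$$\|h\|_2\le2\gamma\sqrt{8M'}\,\rho=4\rho/\sqrt n.\tag{12}$$

Fix nonnegative unit vectors $a_0$ and $b_0$ in $\mathbb R^d$, supported on blocks $0$ and $12$ respectively. In Steps 1 and 2 we draw $\theta$ at random and fix the algorithm's coins. Averaging over the coins gives the bounds for randomized algorithms.

**Step 1: counting answers.** Draw $\varphi$ uniformly from $[0,\pi/2]^n$. Let $\theta(\varphi)$ be $a_0/2$ plus the vector with entries $(\cos\varphi^{uv}_j,\sin\varphi^{uv}_j)/(2M'\sqrt P)$ at $(j,j')$ in each block $uv\in E$. Then $\theta(\varphi)\in\Theta$ and $\lambda=1/2$. On a quarter circle a chord is at least half its arc, so

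$$\|\theta(\varphi)-\theta(\varphi')\|\ge\|\varphi-\varphi'\|_1/(4n).$$

A set of these parameters with block diameter at most $2\delta$ therefore has probability at most

$$\frac{(16n\delta)^n}{n!\,(\pi/2)^n}\le(28\delta)^n.$$

The algorithm has at most $2^T$ outputs. Take $M'=M$, so that $n\ge d/6$, and take $\delta=2^{-T/n}/56$. The error is at most $\delta$ with probability at most $1/2$. Hence

$$\mathcal E(T)\ge2^{-6T/d}/56.\tag{13}$$

For Theorem 3(b), take instead $M'=\min\{M,\lfloor(56\epsilon)^{-2}\rfloor\}$. The parameters whose $B$ is within Euclidean distance $\epsilon$ of a given output have block diameter at most $\sqrt{M'}\epsilon$. Success thus requires $2^T(14\sqrt{M'}\epsilon)^n\ge0.9$. Since $14\sqrt{M'}\epsilon\le\min\{1/4,14m\epsilon\}$,

$$T\ge\frac{M'P}2\max\Big\{2,\ \log_2\frac1{14m\epsilon}\Big\}.$$

This proves Theorem 3(b).

**Step 2: an oracle that reveals little.** From now on assume $\eta>0$. Take $M'=M$, a uniform $\xi\in\{\pm1\}^n$ and $0<s\le1/2$. Set

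$$\theta(\xi)=\tfrac12a_0+\tfrac12\big(\sqrt{1-s^2}\,U+sV_\xi\big)\in\Theta .$$

If $\xi$ and $\xi'$ differ in $H_{uv}\le P$ places in block $uv$, then

$$\|\theta(\xi)-\theta(\xi')\|=\frac{s\gamma}2\sum_{uv}\sqrt{8H_{uv}}\ge\frac sn\sum_{uv}H_{uv}.$$

So the $\xi$ for which a given output has error at most $s/16$ lie in a Hamming ball of radius $n/8$. By Hoeffding's inequality, this ball has probability at most $e^{-9n/32}$.

The oracle keeps a vector $\bar\xi\in\mathbb R^n$, initially zero. For a query, let $h'=sh/2$. By (12), $\|h'\|_2\le L:=2s\rho/\sqrt n$. While $|\langle h',\xi-\bar\xi\rangle|>\epsilon_\Omega$, the oracle updates

$$\bar\xi\leftarrow\bar\xi+\operatorname{sign}\big(\langle h',\xi-\bar\xi\rangle\big)\,\epsilon_\Omega h'/L^2.$$

It then answers according to the gap of $\theta(\bar\xi)$, which is defined by the same formula. This gap is within $\epsilon_\Omega$ of the true gap, so the answer is admissible.

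Each update lowers $\|\xi-\bar\xi\|_2^2$ by at least $\epsilon_\Omega^2/L^2=n\eta^2/(4s^2)$. This quantity starts at $n$, so there are at most $I=\lfloor4s^2/\eta^2\rfloor$ updates in total. The query indices and signs of the updates determine the whole interaction. The number of possible outputs is therefore at most $A=2^I\binom{T+I}I$.

Put $\ell=\ln(2+T/n)$, and choose $s=\min\{\frac12,\frac\eta2\sqrt{\alpha n/\ell}\}$ for a small absolute constant $\alpha$. Then $I\le\alpha n/\ell$. If $I=0$, then $A=1$. Otherwise $\ln A\le I\ln(2e(1+T/I))$, and this expression increases with $I$. Hence

$$\ln A\le\frac{\alpha n}\ell\Big(2\ell+\ln\frac{2e}\alpha\Big)\le\frac n{32}.$$

The success probability is at most $e^{-n/4}<0.9$, so $\mathcal E(T)\ge s/16$. The same holds for $s=\min\{1/2,\eta/3\}$, for which $I=0$. Together,

$$\mathcal E(T)\ge c\min\Big\{1,\ \eta\sqrt{1+d/\log(2+T/d)}\Big\}.\tag{14}$$

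**Step 3: the trade-off and the limiting error.** We need one more lemma.

**Lemma 4.** *For every set $E$ of pairs in $[m]$, there are signs $\xi^{uv}$ such that $H(y)=\sum_{uv\in E}\xi^{uv}|y_u-y_v|$ is $Cm$-Lipschitz in the Euclidean norm on $\mathbb R^m$.*

*Proof.* Choose the signs independently and uniformly. The function $H$ is continuous and piecewise linear, so it suffices to bound its gradient at points with distinct coordinates.

Write the ranks $0,\dots,m-1$ of the coordinates with $\lceil\log_2m\rceil$ bits. A pair has *level* $l$ if its ranks first differ in the $l$th most significant bit. Each group belongs to at most $2m2^{-l}$ pairs of level $l$. These pairs, and the signs of $y_u-y_v$ on them, are determined by the first $l$ bits of all the ranks. There are at most $2^{lm}$ such patterns.

Let $G_l$ be the contribution of level $l$ to the gradient. For a fixed pattern and a unit vector $z$, the inner product $\langle G_l,z\rangle=\sum\pm\xi^{uv}(z_u-z_v)$ is a Rademacher sum with variance at most $4m2^{-l}$. The unit sphere has a $1/2$-net of size $5^m$. The standard bound on the maximum of sub-Gaussian variables gives

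$$\mathbb E\max_{\text{patterns}}\|G_l\|_2\le2\sqrt{8m2^{-l}\ln(2^{lm}5^m)}=O\big(m\sqrt{l\,2^{-l}}\big).$$

The sum over $l$ is $O(m)$, so some choice of signs has the required property. ∎

Let $m\ge3$, and let $E$ contain all pairs except $12$. Then $M'=M-1$ and $n\ge d/6$. For $0<s\le1/4$ and $\xi\in\{\pm1\}^n$, define

$$\theta=\tfrac12a_0+(\tfrac12-s)b_0+sU,\qquad\theta_\xi=\frac{\theta+sV_\xi}Z,\qquad Z=1+(\sqrt2-1)s.$$

Both vectors lie in $\Theta$. Their trade-offs are $1/2$ and $1-1/(2Z)\le3/5$. Their values of $\|b^{12}\|_2$ are $1-2s$ and $(1-2s)/(2Z-1)$. Each of these two differences is at least $s/6$. So under either loss in the second part of Theorem 2, no output has error at most $s/13$ for both $\theta$ and $\theta_\xi$.

Suppose that the gap of $sV_\xi$ on a query is at most $\epsilon_\Omega$ in absolute value. Then the truthful answer for $\theta$ is admissible for $\theta_\xi$. Indeed, if the gap of $\theta_\xi$ exceeds $\epsilon_\Omega$ in absolute value, so does that of $\theta+sV_\xi$, since $Z\ge1$. The gap of $\theta$ then has the same sign. Let the oracle for $\theta_\xi$ give the truthful answer for $\theta$ whenever this is admissible. We make two choices of $\xi$.

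*Random signs.* Take $\xi$ uniform and $s=\min\{1/4,\ \eta\sqrt{n/(32\ln(4T))}\}$. The queries in a run against the truthful oracle for $\theta$ do not depend on $\xi$. By (12) and Hoeffding's inequality, the run for $\theta_\xi$ with the same coins departs from this run with probability at most

$$2T\exp\big(-n\eta^2/(32s^2)\big)\le1/2.$$

An algorithm with error at most $s/13$ on $\theta$ with probability $0.9$ therefore has larger error on some $\theta_\xi$ with probability at least $0.4$.

*Fixed signs.* Take $\xi^{uv}_j=\xi^{uv}$ from Lemma 4. Write $r_j=(r^g_j)_g$ and $\tilde r_j=(\tilde r^g_j)_g$. By (11), Cauchy–Schwarz and (10),

$$|\Psi_{V_\xi}(r^{1:m})|\le\gamma Cm\sum_j\|r_j-\tilde r_j\|_2\le\gamma Cm\sqrt{2Pm}\,\rho=O(\rho/\sqrt m)$$

throughout $\mathcal Q^m$. With $s=\min\{1/4,c\eta\sqrt m\}$, the two runs are identical for any number of queries.

These two choices prove the second part of Theorem 2. By (2), the fixed signs also give $\mathcal E(T)\ge c\min\{1,\eta\sqrt m\}$ for $m\ge3$. For $m=2$ this bound is contained in (14). Combining it with (13) and (14) proves the lower bound in the first part of Theorem 2. ∎
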